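\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\td}{\widetilde}
\newcommand{\vM}{\mathbf{M}}
\newcommand{\vW}{\mathbf{W}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Span}{\mathrm{span}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Learning Deep ReLU Networks Is\\ Fixed-Parameter Tractable in the Size Alone}
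\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a $\Lambda$-Lipschitz, bias-free ReLU network of size $S$ and any depth can be learned to $L_2$ error $\eps$ from Gaussian examples in $\R^d$ in time $f(S)\cdot\td O(d^2)\cdot(\Lambda/\eps)^{C}$, where $C$ is an absolute constant. The sample complexity is linear in $d$, and neither bound depends on the norms of the weights. The function $f$ is doubly exponential. At any fixed depth we also obtain time $\td O(d^2)\cdot(\Lambda/\eps)^{\poly(S)}$.

The algorithm of Chen, Klivans and Meka, and its improvement by Diakonikolas, Iakovidis, Kane and Ren, take time exponential in $\Lambda/\eps$. Even for one hidden layer with arbitrary signs, the known bounds that are polynomial in $1/\eps$ have a degree that grows with the network.

Our algorithm is a form of filtered PCA that removes the linear pieces of the network one at a time. Its analysis rests on the fact that a sum of few log-concave functions cannot resemble $1/\lambda$ over many scales of $\lambda$.
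\end{abstract}

\section{Introduction}

This paper is about learning the following functions.

\begin{definition}[ReLU Networks]\label{def:net}
Let $\phi(t)=\max(t,0)$, applied entrywise to vectors. A \emph{ReLU network} of depth $L+2$ is a function
\[
F(x)=\vW_{L+1}\phi(\vW_L\phi(\cdots\phi(\vW_0x)\cdots)),
\]
where $\vW_j\in\R^{k_j\times k_{j-1}}$, $k_{-1}=d$ and $k_{L+1}=1$. Its \emph{size} is $S=k_0+\dots+k_L$, and its \emph{number of paths} is $P=k_0k_1\cdots k_L\le S^{L+1}$. We write $k$ for an upper bound on the rank of $\vW_0$, with $1\le k\le S$.
\end{definition}

\paragraph{Learning ReLU Networks}
The learner sees independent pairs $(x,F(x))$ with $x\sim\mathcal N(0,\Id)$, and must output $h$ with $\E[(F(x)-h(x))^2]\le\eps^2$. Chen, Klivans and Meka \cite{CKM} gave the first algorithm for this task whose dependence on $d$ is a fixed polynomial at every depth. If $F$ is $\Lambda$-Lipschitz and its weight matrices have spectral norm at most $B$, their running time is
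\begin{equation}\label{eq:ckm}
\td O(d^2)\cdot\exp(\poly(k,S,\Lambda/\eps))\cdot B^{O(LkS^2)}.
\end{equation}
Diakonikolas, Iakovidis, Kane and Ren \cite{DIKR} removed $S$ and $B$, obtaining $\poly(d)\cdot\exp(\poly(k\Lambda/\eps))$. In both results the accuracy is one of the fixed parameters. Even for a network with ten neurons, they reach only inverse polylogarithmic error in polynomial time, and they need exponential time to reach error $1/d$.

We show that the size is the only parameter that needs to be fixed.

\begin{theorem}[Main, see Theorem~\ref{thm:nets} for formal statement]\label{thm:main}
There is an algorithm that, given Gaussian examples labeled by a $\Lambda$-Lipschitz ReLU network $F$ of size $S$ with $P$ paths, and given $\eps\le\Lambda/2$, outputs a ReLU network $h$ such that $\E[(F(x)-h(x))^2]\le\eps^2$ with probability $0.99$. It uses $d\cdot K$ samples and $\td O(d^2)\cdot K$ time, where
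\[
K=\min\Big\{\,2^{2^{O(S)}}\cdot(\Lambda/\eps)^{O(1)},\ \ (\Lambda/\eps)^{P\cdot\poly(S)}\,\Big\}
\]
and all implied constants are absolute.
\end{theorem}

The first bound is a polynomial in $d$ and $\Lambda/\eps$ whose degree does not depend on the network. The second shows that at any fixed depth, the factor $\exp(\poly(k,S,\Lambda/\eps))$ in \eqref{eq:ckm} can be replaced by $\exp(\poly(S)\log(\Lambda/\eps))$ and the factor involving $B$ can be dropped. To our knowledge, a bound of the first kind is new even for one hidden layer.

\begin{corollary}\label{cor:shallow}
Functions $\sum_{i=1}^Sc_i\phi(\ip{v_i,x})$ with unit vectors $v_i$ and $\sum_i|c_i|\le1$ can be learned to error $\eps$ in time $f(S)\cdot\td O(d^2)\cdot\eps^{-C}$, where $f(S)=2^{2^{O(S)}}$ and $C$ is an absolute constant.
\end{corollary}

Theorem~\ref{thm:main} does not improve on earlier work in every respect. When the depth is large and $\Lambda/\eps$ is moderate, the bounds of \cite{CKM,DIKR} are smaller than ours. Our hypothesis has size $2^{O(kS)}$, which is independent of $d$ and $\eps$, while that of \cite{CKM} has size $S$. The exponent of $\Lambda/\eps$ is large and we have not tried to optimize it. A variant of an example in \cite{CKM} shows that it must be positive.

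\begin{example}
For $0<t\le1$, the size-four network $\phi(t\phi(x_1)-\phi(x_2)-\phi(-x_2))$ is $\sqrt2$-Lipschitz, has $L_2$ norm $\Theta(t^{3/2})$, and is nonzero with probability at most $t$. For a suitable $t=\Theta(\eps^{2/3})$ a learner must distinguish it from zero, which takes $\Omega(\eps^{-2/3})$ samples.
\end{example}

The first bound of Theorem~\ref{thm:main} uses nothing about the network except that it has at most $2^S$ linear pieces.

\begin{theorem}[See Theorem~\ref{thm:piecewise} for formal statement]
A $\Lambda$-Lipschitz continuous piecewise-linear function with $M$ pieces that depends on a $k$-dimensional projection of its input can be learned to error $\eps$ from $d\cdot2^{O(k^4M)}(\Lambda/\eps)^{O(1)}$ Gaussian examples in time $\td O(d^2)\cdot2^{O(k^6M)}(\Lambda/\eps)^{O(1)}$.
\end{theorem}

For this class the running time in \cite{CKM} is $\td O(d^2)\cdot M^{M^2}\cdot\poly(\exp(k^4\Lambda^2/\eps^2),M^{k^2})$.

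\subsection{Prior Work on Provably Learning Neural Networks}

\paragraph{Algorithms for Deep Networks}
The closest results are \cite{CKM,DIKR}. The second covers all Lipschitz, positively homogeneous functions of $k$ directions. It also contains a general theorem whose running time is polynomial in the inverse strength of certain conditional moments, but the lower bound proved there on this strength for ReLU networks is exponentially small in $\Lambda/\eps$. Damian, Lee and Bruna \cite{DLB} show that $O(d)$ samples suffice to recover the relevant subspace of any fixed network, even with biases. Their constant depends on the particular link function, so this is not a uniform bound in terms of $S$ and $\eps$.

\paragraph{Algorithms for One Hidden Layer}
For the class in Corollary~\ref{cor:shallow}, the works \cite{CDGKM,CN,DK} led to running time $(dS/\eps)^{O(S)}$. Positive combinations can now be learned in fully polynomial time \cite{Zheng,DDWZ}. Liu and Yan \cite{LY} handle $r\ge1$ negative coefficients in time $2^{O(r^3)}(2/\eps)^{O(r^2)}\poly(d,S)$, which for one hidden layer is better than our second bound. They ask whether time $f(r)(dS/\eps)^C$ is possible. Corollary~\ref{cor:shallow} achieves this with $f(S)$ in place of $f(r)$, and leaves their question as posed open.

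\paragraph{Lower Bounds}
Correlational statistical query algorithms cannot achieve a fixed polynomial in $d$ even for one hidden layer \cite{GGJKK,DKKZ}. Like \cite{CKM}, we avoid this obstacle by applying nonlinear filters to the label. For networks with biases whose size grows with $d$, there are cryptographic lower bounds at two hidden layers \cite{CGKM}.

\subsection{Other Related Work}

\paragraph{Multi-Index Models}
Filtered PCA comes from \cite{CM,CKM}. Conditioning jointly on the label and on the directions found so far is the basis of \cite{DIKZ,DIKR,DLB}, and the first two of these also let the subspace grow beyond dimension $k$. Two of our tools appear in \cite{LY} for one hidden layer. They stretch the unexplored part of the input and simulate the stretch by reweighting, as in Lemma~\ref{lem:stretch}, and they integrate by parts to find a short preimage of each new direction, as in Lemma~\ref{lem:stein}. Their proof that stretching has a visible effect goes neuron by neuron. Ours uses log-concavity and applies at every depth.

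\paragraph{Piecewise-Linear Regression}
Local convergence guarantees are known for max-affine models and their differences \cite{GPGR,KL}. They require a suitable initialization. Removing linear components one at a time is a standard strategy for mixtures of linear regressions \cite{LL,CLS}, where the component is chosen by hidden randomness. Here it is determined by the input.

\section{Proof Overview}

Take $\Lambda=1$. The function $F$ depends only on a subspace $V$ of dimension at most $k$, and equals a linear function $\ip{u_i,\cdot}$ on each of at most $M$ convex cones $C_i$. Suppose we have found a subspace $U$. Let $w$ be the projection of $x$ to $U$, and let $z$ be the rest of the relevant part of $x$, so that $y=F(w+z)$. Filtered PCA keeps the samples whose \emph{observation} $(w,y)$ lies in some set, and looks for a direction orthogonal to $U$ in which their second moment differs from $1$.

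\paragraph{What Doesn't Work}
The filter of \cite{CKM} keeps samples whose residual exceeds a multiple of $\sqrt k$. Their lower bound on the probability of this event is exponentially small in $1/\eps^2$, so we first need a stronger signal. Two more obstacles then remain, each costing at least $\eps^{-\Omega(k)}$ in the earlier analyses. Filters and hypotheses are found by searching a grid of width $\poly(\eps)$, and errors compound over $k$ rounds.

\paragraph{A Signal in Every Cone}
Let $\mu_\lambda$ be the law of $(w,F(w+z/\lambda))$. If no filter changes the mean of $\norm z^2$, then $\mu_\lambda$ does not depend on $\lambda$. By homogeneity, this says that the conditional density $q(w,y)$ of the label satisfies $q(\lambda w,\lambda y)=q(w,y)/\lambda$. But $q$ is a sum of $M$ log-concave functions, one for each piece, and a log-concave function can keep pace with $1/\lambda$ for only a constant number of dyadic scales. So the identity fails by a constant factor within $O(M)$ scales.

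This argument works on each ray separately. Every cone of observations therefore carries a signal \emph{proportional to its probability}, with a ratio that does not depend on $\eps$. For networks of bounded depth, a counting argument gives an alternative bound on the number of scales.

\paragraph{Peeling Instead of Gridding}
We keep a list $\calL$ of approximate gradients $u_i$, and look only at the cone $\Omega$ of observations that the list does not explain. If much of $\Omega$ comes from a piece whose gradient is nearly in $U$, we find this gradient by interpolating a few samples. Otherwise the signal in $\Omega$ yields a new direction. We show that a simplex captures enough of this signal. Since the signal is proportional to the mass of $\Omega$, we can approximate the simplex using a number of samples from $\Omega$ that does not depend on $\eps$. Thus $\eps$ affects the cost of drawing these samples, but not the size of the search over them.

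\paragraph{Controlling the Errors}
We do not maintain that $U$ is close to a subspace of $V$. We instead track a regularized determinant that measures how much of $V$ is missing from $U$. Adding a little noise to the labels makes every filter smooth, and then each new direction shrinks the determinant by a large factor. At most $3k$ directions are ever added, and the same estimation accuracy suffices in every round.

\paragraph{Lattice Polynomials}
When $\Omega$ has small mass, $\calL$ approximates the gradient of $F$ on most of the space. Ovchinnikov \cite{Ovc} showed that $F$ is a maximum of minima of its linear pieces. We prove a version of his theorem that tolerates missing pieces and reads the clauses directly from samples.

\section{Technical Preliminaries}

\subsection{Notation}
We write $\Pi_U$ for the orthogonal projector to $U$, and $\gamma$ for the standard Gaussian density on any Euclidean space. The symbol $\norm\cdot$ denotes the Euclidean norm of a vector, the operator norm of a matrix, or the Gaussian $L_2$ norm of a function, while $\norm\cdot_1$ is the Lebesgue $L_1$ norm. For a signed measure $\nu$, let $\norm\nu_Q=\sup\{\int g\,d\nu:|g|\le\one_Q\}$. A \emph{cone} is a set invariant under multiplication by positive scalars. Running times count real arithmetic operations, square roots, comparisons and Gaussian draws, and $\td O$ hides powers of $\log d$.

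\subsection{Concentration and Anti-Concentration}

\begin{fact}\label{fact:gauss}
Let $g$ be a standard Gaussian vector, let $a,b$ be vectors with $b\ne0$, and let $t\ge0$. Then:
\begin{enumerate}
\item[(i)] $\Pr[|\ip{b,g}|\le t]\le t/\norm b$;
\item[(ii)] $\Pr[|\ip{b,g}|\le|\ip{a,g}|]\le\norm a/\norm b$;
\item[(iii)] the event that $g$ lies in a given cone is independent of $\norm g$.
\end{enumerate}
\end{fact}
\begin{proof}
Parts (i) and (iii) are standard. In (ii) we may assume $\norm a<\norm b$. The event says $\ip{b-a,g}\ip{b+a,g}\le0$. Its probability is $1/\pi$ times the angle between $b-a$ and $b+a$, and this angle is at most $2\arcsin(\norm a/\norm b)\le\pi\norm a/\norm b$.
\end{proof}

\begin{fact}[VC theory, see e.g.\ \cite{AB}]\label{fact:vc}
(i) For affine functions $f_1,\dots,f_H$ on $\R^n$, the set $\{j:f_j(o)\ge0\}$ takes at most $(H+1)^n$ values as $o$ ranges over $\R^n$. (ii) For any distribution on $\R^n$, $O((n+\log(1/\delta))/\eta^2)$ samples suffice to estimate, with probability $1-\delta$, the probabilities of all symmetric differences of two open halfspaces to within $\eta$.
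\end{fact}

\begin{fact}[See e.g.\ {\cite[Remark 5.40]{Ver}}]\label{fact:conc}
Let $x\sim\mathcal N(0,\Id_d)$, and let $b\in\{0,1\}$ be jointly distributed with $x$. The average of $O((d+\log(1/\delta))/\eta^2)$ independent copies of $b(xx^\top-\Id)$ is within $\eta\le1$ of its mean in operator norm with probability $1-\delta$.
\end{fact}

\begin{fact}[Power method]\label{fact:power}
For a symmetric $d\times d$ matrix $\vM$, one can use $O(\log(2d/\delta))$ matrix-vector products to find a unit vector $u$ such that $\norm{\vM u}\ge\norm\vM/2$ with probability $1-\delta$.
\end{fact}

\subsection{Log-Concave Functions}

\begin{fact}[\cite{Pre}; {\cite[Theorem 5.14]{LV}}]\label{fact:lc}
Products and marginals of log-concave functions are log-concave. A log-concave probability density on $\R^n$ with mean zero and identity covariance is bounded by $2^{8n}n^{n/2}$.
\end{fact}

\begin{lemma}\label{lem:octaves}
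Let $f:(0,\infty)\to[0,\infty)$ be log-concave, and let $b_j=2^{-j}f(2^{-j})$ for $0\le j\le J$. Then $\sum_jb_j\le7\max_jb_j$.
\end{lemma}
\begin{proof}
The indices with $b_j>0$ are consecutive, and we consider only those. Since $2^{-j}=\frac13\cdot2^{-j+1}+\frac23\cdot2^{-j-1}$, log-concavity gives $b_j^3\ge2b_{j-1}b_{j+1}^2$. In terms of $r_j=b_{j+1}/b_j$, this is $r_{j-1}\ge2r_j^2$. Let $b_t$ be the largest term. From $r_t\le1$ we get $r_j\le2^{-1/2}$ for all $j>t$. From $r_{t-1}\ge1$ we get $r_j\ge2$ for all $j<t-1$. So the sum is at most $b_t\,(1+(1-2^{-1/2})^{-1}+2)\le7b_t$.
\end{proof}

The next lemma is proved in Appendix~\ref{app:simplex} by approximating log-concave functions with piecewise constant ones, a familiar step in density estimation \cite{DKS}.

\begin{lemma}\label{lem:simplex}
Let $Q\subseteq\R^n$ be an intersection of at most $R$ open halfspaces. Let $f=\sum_r\pm f_r$ be a signed sum of at most $R$ integrable log-concave functions that vanish outside $Q$, and suppose $0<\sum_r\norm{f_r}_1\le\Gamma\norm f_1$. Then some open simplex $A\subseteq Q$ satisfies $|\int_Af|\ge(2nR\Gamma)^{-O(n^3)}\norm f_1$.
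\end{lemma}

\section{Continuous Piecewise-Linear Functions and Lattice Polynomials}

\subsection{Basic Notions}

We use the concept class of \cite{CKM} and their name for it.

\begin{definition}[Kickers]
A continuous function $F:\R^d\to\R$ is a \emph{$(k,M)$-kicker} if there are a subspace $V$ of dimension at most $k$, at most $M$ disjoint nonempty open convex polyhedral cones $C_i=C_i+V^\perp$ whose closures cover $\R^d$, and vectors $u_i\in V$, such that $F=\ip{u_i,\cdot}$ on $C_i$. We call $(u_i,C_i)$ a \emph{piece}.
\end{definition}

A kicker satisfies $F(x)=F(\Pi_Vx)$ and $F(tx)=tF(x)$ for $t\ge0$. If it is $1$-Lipschitz, then $\norm{u_i}\le1$ for all $i$.

\begin{lemma}\label{lem:netkicker}
A ReLU network as in Definition~\ref{def:net} is a $(k,2^S)$-kicker. Moreover, for every linear map $\Pi$, the numbers $\norm{\Pi u_i}$ meet only $O(P\log(2P))$ of the dyadic intervals $[2^b,2^{b+1})$, $b\in\mathbb Z$.
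\end{lemma}
\begin{proof}
Fix the set of neurons that receive a positive input. By induction on the layers, the points $x$ with this pattern are described by homogeneous linear inequalities in $\vW_0x$. On them $F(x)=\vW_{L+1}\Sigma_L\vW_L\cdots\Sigma_0\vW_0x$ for fixed diagonal $0/1$ matrices $\Sigma_j$. The nonempty interiors of these $2^S$ sets are the cones $C_i$. Expanding the product shows that there are $P$ vectors $v_\pi$, one for each path, such that each $u_i$ is the sum of a subset of them.

The second claim is a vector version of a lemma of Goemans (see \cite{Rad}). Suppose the norms meet at least $2r-1$ intervals. Choosing from every other interval gives $r$ vectors $\Pi u_i$, each at least twice as long as the previous one. Each is longer than all earlier ones together, so their $2^r$ subset sums are distinct. Every such sum is a combination of the $\Pi v_\pi$ with coefficients in $\{0,\dots,r\}$. Hence $2^r\le(r+1)^P$, and $r=O(P\log(2P))$.
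\end{proof}

\subsection{A Lattice Polynomial from an Incomplete List}

The max-min representation in \cite{Ovc} rests on the fact that for any two points, some linear piece lies above $F$ at the first and below $F$ at the second. The following lemma makes this robust to missing pieces.

\begin{lemma}\label{lem:segment}
Let $f:[0,1]\to\R$ be $\rho$-Lipschitz with $f(0)=f(1)=0$. Let $G\subseteq[0,1]$ have measure at least $1-\beta\ge1/2$, and let $\theta>2\rho\beta$. Then some $s\in G$ has $|f(s)|\le\theta$ and $f'(s)\le\theta$.
\end{lemma}
\begin{proof}
Suppose not. Then on any interval where $|f|\le\theta$, the function can decrease only outside $G$, and so drops by at most $\rho\beta<\theta$. It can therefore descend neither from $0$ to $-\theta$ nor from $\theta$ to $0$. It follows that $|f|<\theta$ everywhere. But then $0=\int_0^1f'\ge(1-\beta)\theta-\rho\beta>0$.
\end{proof}

\begin{theorem}\label{thm:assemble}
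Let $F$ be a $1$-Lipschitz $(k,M)$-kicker and let $0<\alpha\le1/4$. Let $\calL$ be a set of at most $M$ vectors of norm at most $2$ whose span has dimension at most $3k+1$. Call piece $i$ \emph{covered} if $u_i$ is within $\alpha$ of some $a\in\calL$, and suppose the uncovered pieces have total Gaussian mass at most $4\alpha$. Put $\Delta=11\alpha^{1/4}$ and
\[
I(x)=\{a\in\calL:\ip{a,x}\ge F(x)-\Delta\}.
\]
Draw $N=\lceil\alpha^{-1/4}\rceil$ Gaussian points $x^{(1)},\dots,x^{(N)}$ and define
\begin{equation}\label{eq:h}
h(x)=\max_{j\le N}\ \min_{a\in I(x^{(j)})}\ip{a,x},
\end{equation}
omitting empty clauses, with $h=0$ if all are empty. Then $\E\norm{h-F}^2\le(2M)^{O(k)}\alpha^{1/8}$, and $h$ is a ReLU network of size $(2M)^{O(k)}$.
\end{theorem}
\begin{proof}
Everything depends only on the projection to $V+\Span(\calL)$, so we may assume $d\le5k$. Call an ordered pair $(x',x)$ \emph{linked} if some $a\in I(x')$ has $\ip{a,x}\le F(x)+\Delta$. We claim that two independent Gaussian points are linked except with probability $24k\sqrt\alpha$.

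Each point $x_s=(1-s)x'+sx$ is a positive multiple of a standard Gaussian. So the set of $s\in[0,1]$ for which $x_s$ is not in a covered cone has expected measure at most $4\alpha$. Also $\E(\norm x+\norm{x'})^2\le20k$. By Markov's inequality, except with probability $24k\sqrt\alpha$, that set has measure at most $\sqrt\alpha$ and $\norm x+\norm{x'}\le\alpha^{-1/4}$. In this case apply Lemma~\ref{lem:segment} to
\[
f(s)=F(x_s)-(1-s)F(x')-sF(x)
\]
with $\rho=2\alpha^{-1/4}$, $\beta=\sqrt\alpha$ and $\theta=5\alpha^{1/4}$. We obtain $s$ such that $x_s$ lies in a covered cone $C_i$ and
\[
\ip{u_i,x'}-F(x')=f(s)-sf'(s)\ge-2\theta,\qquad
\ip{u_i,x}-F(x)=f(s)+(1-s)f'(s)\le2\theta.
\]
Replacing $u_i$ by a nearby $a\in\calL$ changes each left side by at most $\alpha^{3/4}\le\Delta-2\theta$. This proves the claim.

The set $I(x)$ is determined by the signs of at most $M$ affine functions of $(\Pi_{\Span(\calL)}x,F(x))$. By Fact~\ref{fact:vc} it takes at most $D=(M+1)^{3k+2}$ values. Let $x$ be a fresh Gaussian point. Among the $N+1$ points, at most $D$ have a value of $I$ shared with no other point. By symmetry, $I(x)$ equals some $I(x^{(j)})$ except with probability $D/(N+1)$.

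Suppose this happens and all pairs $(x^{(j)},x)$ are linked. Then every clause is nonempty and has value at most $F(x)+\Delta$ at $x$, while the clause $I(x)$ has value at least $F(x)-\Delta$. So $|h(x)-F(x)|\le\Delta$ except with probability $q\le(48k+D)\alpha^{1/4}$. Since always $|h(x)-F(x)|\le3\norm x$, Cauchy--Schwarz gives $\E\norm{h-F}^2\le\Delta^2+O(k)\sqrt q$, as required.

Finally, \eqref{eq:h} has at most $D$ distinct clauses, each with at most $M$ terms. The identities $t=\phi(t)-\phi(-t)$, $\max(s,t)=s+\phi(t-s)$ and $\min(s,t)=s-\phi(s-t)$ turn it into a network of size $\poly(DM)$.
\end{proof}

\section{Filtered PCA with Peeling}

We now prove the main results. The learner is given the parameters appearing in whichever of the following assumptions is in force.

\begin{assumption}\label{as:kicker}
$F$ is a $\Lambda$-Lipschitz $(k,M)$-kicker, where $k,M\ge1$.
\end{assumption}

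\begin{assumption}\label{as:net}
$F$ is a $\Lambda$-Lipschitz ReLU network with parameters $S,P,k$ as in Definition~\ref{def:net}. In this case we use the pieces of Lemma~\ref{lem:netkicker} and set $M=2^S$.
\end{assumption}

\begin{theorem}\label{thm:piecewise}
Let $0<\eps\le\Lambda/2$ and $0<\delta<1$. Under Assumption~\ref{as:kicker}, there is an algorithm that outputs a ReLU network $h$ of size $(2M)^{O(k)}$ such that $\norm{h-F}\le\eps$ with probability at least $1-\delta$. Its sample complexity and running time are
\[
d\log(2/\delta)\cdot2^{O(k^4M)}(\Lambda/\eps)^{O(1)}
\qquad\text{and}\qquad
\td O(d^2)\log^2(2/\delta)\cdot2^{O(k^6M)}(\Lambda/\eps)^{O(1)}.
\]
\end{theorem}

\begin{theorem}\label{thm:nets}
Under Assumption~\ref{as:net}, Theorem~\ref{thm:piecewise} holds with $M=2^S$. The same guarantee can also be achieved with sample complexity and running time
\[
d\log(2/\delta)\cdot(\Lambda/\eps)^{O(PS^7)}
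\qquad\text{and}\qquad
\td O(d^2)\log^2(2/\delta)\cdot(\Lambda/\eps)^{O(PS^9)}.
\]
\end{theorem}

Dividing the labels by $\Lambda$, we assume from now on that $\Lambda=1$ and $\eps\le1/2$. Section~\ref{sec:setup} fixes notation. Section~\ref{sec:signal} shows that every cone carries a signal, and Section~\ref{sec:stability} shows that a simplex detects it from noisy labels. Sections~\ref{sec:direction} and~\ref{sec:piece} give the two ways of making progress, and Section~\ref{sec:together} combines them.

\subsection{Setup}\label{sec:setup}

For sufficiently large absolute constants $c_1,c_2,c_3$, set
\begin{equation}\label{eq:params}
\alpha=\eps^{16}(2M)^{-c_1k},\qquad\kappa=(2^JM)^{-c_2k^4},\qquad\zeta=(\kappa\alpha)^{20}.
\end{equation}
Here the number of scales $J$ is either
\begin{equation}\label{eq:J}
J=21M\qquad\text{or, under Assumption~\ref{as:net},}\qquad J=\lceil c_3P\log(2P)\log(1/\alpha)\rceil.
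\end{equation}
Only Lemma~\ref{lem:signal} distinguishes the two choices. We will use without comment that quantities such as $100kM^2$ and $8(5M)^{3k+2}$ are at most $1/\alpha$.

A \emph{state} consists of a subspace $U$ of dimension $\ell\le3k+1$ that contains the first coordinate vector $e_1$, and a list $\calL\subset U$ of at most $M$ vectors of norm at most $2$. We fix a state until Section~\ref{sec:together}. Put
\[
\Pi=\Pi_{U^\perp},\qquad Z=\Pi V,\qquad m=\dim Z\le k,\qquad n=\ell+1,\qquad\sigma_i=\norm{\Pi u_i}.
\]
For $x\sim\mathcal N(0,\Id)$, let $w=\Pi_Ux$ and $z=\Pi_Zx$. These are independent, and $w_1=x_1$. Since $V\subseteq U\oplus Z$, the label is $y=F(w+z)$. The algorithm perturbs each label to $\td y=y+\zeta\xi$ with a fresh $\xi\sim\mathcal N(0,1)$. The clean and noisy observations are
\[
o=(w,y),\qquad\td o=(w,\td y),
\]
both in $U\times\R\cong\R^n$. Note that $\td o$ has a density. The signal we look for is described by
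\[
X=\norm z^2-m,\qquad\nu(A)=\E[\one_A(o)X].
\]

Define the wedge $T(a,t)=\{(w,y):|y-\ip{a,w}|\le t|w_1|\}$, and set
\[
\Omega=(U\times\R)\setminus\bigcup_{a\in\calL}T(a,\alpha^3),\qquad T=\bigcup_iT(u_i,\alpha^{14}).
\]
Both sets are cones. The algorithm knows $\Omega$, while $T$ appears only in the analysis. Let $p=\Pr[\td o\in\Omega]$. Call piece $i$ \emph{near} if $\sigma_i<\alpha^{12}$ and \emph{far} otherwise, and split $p=p_{\rm near}+p_{\rm far}$ according to the piece containing $x$.

A \emph{sample from $\Omega$} is a sample conditioned on $\td o\in\Omega$, obtained by rejection. When asked for $t$ of them, the algorithm gives up after $t/(\kappa\alpha)$ draws. If $p\ge\alpha$, this has probability at most $\kappa$ by Markov's inequality.

\subsection{A Signal in Every Cone}\label{sec:signal}

For $0<\lambda\le1$, let $\mu_\lambda$ be the law of $(w,F(w+z/\lambda))$. Thus $\mu_1$ is the law of $o$.

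\begin{lemma}\label{lem:stretch}
For every open cone $Q\subseteq U\times\R$, we have $\norm{\mu_\lambda-\mu_1}_Q\le\lambda^{-\ell}\norm\nu_Q$.
\end{lemma}
\begin{proof}
Let $|g|\le\one_Q$ and $0<t\le1$. Then
\[
\int g\,d\mu_t=\int_U\int_Zg(w,F(w+z))\,\gamma(w)\,t^m\gamma(tz)\,dz\,dw.
\]
Differentiating in $t$ multiplies the integrand by $(m-t^2\norm z^2)/t$. Now take $(tw,tz)$ as the variable of integration and use the homogeneity of $F$. This gives
\[
\frac d{dt}\int g\,d\mu_t=-t^{-\ell-1}\,\E\Big[g(o/t)\,e^{-(t^{-2}-1)\norm w^2/2}\,X\Big].
\]
Because $Q$ is a cone and $t\le1$, the factor multiplying $X$ is a function of $o$ bounded in absolute value by $\one_Q$. So the derivative has absolute value at most $t^{-\ell-1}\norm\nu_Q$. Integrate over $[\lambda,1]$, using $\ell\ge1$.
\end{proof}

\begin{lemma}\label{lem:signal}
Let $Q$ be an open cone disjoint from $T$ with $\mu_1(Q)\ge\alpha^2$. For either choice in \eqref{eq:J},
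\[
\norm\nu_Q\ge2^{-J\ell-2}\mu_1(Q).
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:stretch} and the bound $\sum_{j=1}^J2^{j\ell}\le2^{J\ell+1}$, it suffices to prove
\begin{equation}\label{eq:move}
\sum_{j=1}^J\norm{\mu_{2^{-j}}-\mu_1}_Q\ge\mu_1(Q)/2.
\end{equation}

\noindent\textbf{Case 1}: $J=21M$.
A piece with $\sigma_i=0$ produces only observations in $T$, so it contributes nothing to any $\mu_\lambda$ on $Q$. For every other piece, put $e=\Pi u_i/\sigma_i$ and $s=(y-\ip{u_i,w})/\sigma_i$, and define
\[
q_i(w,y)=\frac1{\sigma_i}\int_{Z\cap e^\perp}\one[w+se+z'\in C_i]\,\gamma(se+z')\,dz'.
\]
This is the contribution of piece $i$ to the density of $y$ given $w$. Since $C_i$ is convex and $s$ is linear in $(w,y)$, Fact~\ref{fact:lc} shows that $q_i$ is log-concave jointly in $(w,y)$.

We have $F(w+z/\lambda)=F(\lambda w+z)/\lambda$. So on $Q$, the measure $\mu_{2^{-j}}$ has density
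\[
p_j(w,y)=\gamma(w)\sum_i2^{-j}q_i(2^{-j}w,2^{-j}y).
\]
Fix a point of $Q$ and apply Lemma~\ref{lem:octaves} to each function $\lambda\mapsto q_i(\lambda w,\lambda y)$. Summing over $i$ gives $\sum_{j=0}^Jp_j\le7M\max_jp_j$, and hence $\min_jp_j\le\frac13\max_jp_j$. If $b=\max_j|p_j-p_0|$, this implies $p_0-b\le(p_0+b)/3$, that is, $b\ge p_0/2$. Integrating over $Q$ gives \eqref{eq:move}.

\medskip\noindent\textbf{Case 2}: $J=\lceil c_3P\log(2P)\log(1/\alpha)\rceil$.
Call $j$ bad if $2^j\sigma_i\in[\alpha^{17},\alpha^{-5}]$ for some $i$. The $\sigma_i$ in one dyadic interval make at most $22\log_2(1/\alpha)+2$ indices bad. By Lemma~\ref{lem:netkicker}, some $j\in\{1,\dots,J\}$ is not bad. Let $\lambda=2^{-j}$ and $Q'=Q\cap\{|y|\le\alpha^{-2}\}$. Since $\E y^2\le k$, we have $\mu_1(Q')\ge\mu_1(Q)-k\alpha^4\ge\frac34\mu_1(Q)$.

Under $\mu_\lambda$, piece $i$ produces the label $\ip{u_i,w}+\ip{u_i,z}/\lambda$. If $\sigma_i/\lambda<\alpha^{17}$, the resulting observation avoids $T$ with probability at most $\alpha^3$, by Fact~\ref{fact:gauss}(ii). If $\sigma_i/\lambda>\alpha^{-5}$, the label has absolute value at most $\alpha^{-2}$ with probability at most $\alpha^3$, by Fact~\ref{fact:gauss}(i). So $\mu_\lambda(Q')\le M\alpha^3\le\frac14\mu_1(Q)$, and this one index already gives \eqref{eq:move}.
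\end{proof}

\subsection{Stability and Simplex Filters}\label{sec:stability}

We first check that away from $T$, convex filters barely notice the added noise.

\begin{lemma}\label{lem:noise}
If $A$ is open, convex and disjoint from $T$, then $\Pr[\one_A(o)\ne\one_A(\td o)]\le3M\kappa^{10}\alpha^3$.
\end{lemma}
\begin{proof}
By a union bound over the pieces, it suffices to prove the bound $3\kappa^{10}\alpha^3$ with $y$ replaced by $\ip{u_i,x}$, for each $i$.

Suppose $\sigma_i\ge\kappa^{10}\alpha^{17}$, and condition on $w$ and $\xi$. The section of $A$ above $w$ is an interval, so a disagreement requires $y$ to lie in one of two intervals of length $\zeta|\xi|$. The conditional standard deviation of $y$ is $\sigma_i$. Averaging over $\xi$, the probability is at most $\zeta/\sigma_i\le\kappa^{10}\alpha^3$.

Suppose instead that $\sigma_i<\kappa^{10}\alpha^{17}$. A disagreement requires $o$ or $\td o$ to lie outside $T$, so $|\ip{u_i,z}|$ or $|\ip{u_i,z}+\zeta\xi|$ exceeds $\alpha^{14}|x_1|$. By Fact~\ref{fact:gauss}(ii), this has probability at most $(2\sigma_i+\zeta)/\alpha^{14}\le3\kappa^{10}\alpha^3$.
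\end{proof}

\begin{lemma}\label{lem:goodsimplex}
If $p\ge\alpha$ and $p_{\rm far}\ge p/2$, then some open simplex $A\subseteq\Omega$ has $|\E[\one_A(\td o)X]|\ge\kappa p$.
\end{lemma}
\begin{proof}
We begin by choosing a cone. Let $i$ be far and let $i'$ be any piece. On $C_i$ we have $\td y-\ip{u_{i'},w}=\ip{u_i-\Pi_Uu_{i'},x}+\zeta\xi$, and $\norm{u_i-\Pi_Uu_{i'}}\ge\sigma_i\ge\alpha^{12}$. By Fact~\ref{fact:gauss}(ii), $\Pr[x\in C_i,\ \td o\in T(u_{i'},\alpha^{14})]\le\alpha^2$. Therefore
\[
\Pr[\td o\in\Omega\setminus T]\ge p/2-M^2\alpha^2\ge p/4.
\]
Each wedge $T(a,t)$ is bounded by the two hyperplanes $y-\ip{a,w}=\pm tw_1$. Up to a null set, $\Omega\setminus T$ is thus a union of open cells of an arrangement of at most $4M$ hyperplanes through the origin. By Fact~\ref{fact:vc}, one of these cells $Q\subseteq\Omega\setminus T$ has $\Pr[\td o\in Q]\ge p/(4(5M)^n)$. Lemma~\ref{lem:noise} then gives
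\[
\mu_1(Q)\ge\frac p{8(5M)^n}\ge\alpha^2.
\]

Next we write $\nu$ in the form required by Lemma~\ref{lem:simplex}. In orthonormal coordinates on $Z$,
\[
X=\sum_{r=1}^m\big(\phi(z_r)^2+\phi(-z_r)^2\big)-m,
\]
which is a signed sum of $2m+1$ log-concave functions. Only pieces with $\sigma_i>0$ contribute to $\nu$ on $Q$. For these, the linear map $x\mapsto(w,\ip{u_i,x})$ is onto $U\times\R$. Multiply one of the $2m+1$ functions by $\one_{C_i}\gamma$, push it forward under this map, and restrict it to $Q$. By Fact~\ref{fact:lc}, the result has a log-concave density. So on $Q$, the density of $\nu$ is a signed sum of at most $3kM$ log-concave functions. By Fact~\ref{fact:gauss}(iii) applied to $(w,z)$, their total mass is
\[
\E[\one_Q(o)(\norm z^2+m)]\le\E[\one_Q(o)(\norm w^2+\norm z^2+m)]=(\ell+2m)\mu_1(Q)\le6k\mu_1(Q).
\]
By Lemma~\ref{lem:signal}, we may apply Lemma~\ref{lem:simplex} with $R=4kM$ and $\Gamma=6k\cdot2^{J\ell+2}$. Since $\ell,n=O(k)$, we get an open simplex $A\subseteq Q$ with
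\[
|\nu(A)|\ge(2^JM)^{-O(k^4)}p\ge2\kappa p.
\]
Finally, $\E X^2\le2k$. By Cauchy--Schwarz and Lemma~\ref{lem:noise}, replacing $o$ by $\td o$ changes $\E[\one_A(o)X]$ by at most $(6kM\kappa^{10}\alpha^3)^{1/2}\le\kappa\alpha\le\kappa p$.
\end{proof}

\subsection{Finding a Direction}\label{sec:direction}

For a Borel set $A\subseteq U\times\R$, define the filtered matrix
\[
\vM_A=\Pi\,\E[\one_A(\td o)(xx^\top-\Id)]\,\Pi.
\]
The trace of $\vM_A\Pi_Z$ is $\E[\one_A(\td o)X]$, so
\begin{equation}\label{eq:trace}
\norm{\vM_A}\ge|\E[\one_A(\td o)X]|/k.
\end{equation}
The purpose of the noise is the following lemma.

\begin{lemma}\label{lem:stein}
For every $A$ and every unit vector $u$, there is $b\in V$ with $\vM_Au=\Pi b$ and $\norm b\le1/\zeta$.
\end{lemma}
\begin{proof}
The function $\psi(w,y)=\Pr_\xi[(w,y+\zeta\xi)\in A]$ is smooth in $y$, with $|\partial_y\psi|\le1/\zeta$. Condition on $w$ and apply Gaussian integration by parts in $U^\perp$. This gives
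\[
\vM_Au=\Pi\,\E\big[\ip{\Pi u,x}\,\partial_y\psi(o)\,\nabla F(x)\big].
\]
Almost everywhere, $\nabla F$ lies in $V$ and has norm at most $1$.
\end{proof}

We measure progress with a determinant, as in the analysis of linear bandits \cite{DHK}. Let the columns of $\mathbf V$ be an orthonormal basis of $V$, and put
\begin{equation}\label{eq:potential}
\Phi(U)=\det\big(\mathbf V^\top\Pi_{U^\perp}\mathbf V+\zeta^8\,\Id\big)\in[\zeta^{8k},2^k].
\end{equation}

\begin{lemma}\label{lem:potential}
For every unit vector $v\in U^\perp$ and every $b\in V$,
\[
\Phi(U+\Span(v))\le\big(\norm{v-\Pi b}^2+\zeta^8\norm b^2\big)\,\Phi(U).
\]
\end{lemma}
\begin{proof}
Let $\mathbf G$ be the matrix in \eqref{eq:potential}, and let $c=\mathbf V^\top v$ and $b'=\mathbf V^\top b$. Adding $v$ to $U$ replaces $\mathbf G$ by $\mathbf G-cc^\top$, which multiplies the determinant by $1-c^\top\mathbf G^{-1}c$. Since $\mathbf G$ is positive definite, this factor is at most
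\[
1-2\ip{c,b'}+\ip{b',\mathbf Gb'}=1-2\ip{v,\Pi b}+\norm{\Pi b}^2+\zeta^8\norm b^2=\norm{v-\Pi b}^2+\zeta^8\norm b^2.\qedhere
\]
\end{proof}

To search over simplices, we build a finite cover from samples, in the spirit of learning under a fixed distribution \cite{BI}.

\begin{algo}[\textsc{FindDirection}]\leavevmode
\begin{enumerate}
\item Draw $N_0=\lceil\kappa^{-7}\rceil$ samples from $\Omega$. Let $\mathcal H$ be the set of open halfspaces of $U\times\R$ whose boundary passes through $n$ of these noisy observations.
\item Let $\mathcal F$ be the family of all sets $\Omega\cap H_0\cap\dots\cap H_n$ with $H_0,\dots,H_n\in\mathcal H$.
\item Draw $O((d+\log(|\mathcal F|/\kappa))/\zeta^6)$ fresh unconditioned samples. For $A\in\mathcal F$, let $\widehat\vM_A$ be the empirical version of $\vM_A$.
\item For each $A\in\mathcal F$, run the power method on $\widehat\vM_A$ with failure probability $\kappa/|\mathcal F|$ to get a unit vector $u$. If $\norm{\widehat\vM_Au}\ge\zeta$, return $v=\widehat\vM_Au/\norm{\widehat\vM_Au}$.
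\end{enumerate}
\end{algo}

Almost surely no $n+1$ of the observations are affinely dependent, so $|\mathcal F|\le(2N_0^n)^{n+1}=\kappa^{-O(k^2)}$.

\begin{lemma}\label{lem:direction}
Suppose $p\ge\alpha$. With probability at least $1-4\kappa$, the following hold.
\begin{enumerate}
\item \textbf{Completeness}: If $p_{\rm far}\ge p/2$, then \textsc{FindDirection} returns a vector.
\item \textbf{Soundness}: Any returned $v$ lies in $U^\perp$ and satisfies $\Phi(U+\Span(v))\le\zeta^3\Phi(U)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Facts~\ref{fact:vc}, \ref{fact:conc} and~\ref{fact:power}, each of the following fails with probability at most $\kappa$: the rejection sampling finishes; the $N_0$ observations estimate the conditional probability of every symmetric difference of two open halfspaces to within $\kappa^3/2$; $\norm{\widehat\vM_A-\vM_A}\le\zeta^3$ for all $A\in\mathcal F$; and all runs of the power method succeed. Assume that none fails.

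For completeness, let $A=H_0\cap\dots\cap H_n\subseteq\Omega$ be the simplex of Lemma~\ref{lem:goodsimplex}, written as an intersection of open halfspaces. Fix $j$. Consider the affine functions that are nonnegative at the observations in $H_j$ and nonpositive at the others. They form a nonzero pointed polyhedral cone in a space of dimension $n+1$, and a function on an extreme ray of this cone vanishes at exactly $n$ observations. Hence some $H_j'\in\mathcal H$ agrees with $H_j$ on all but at most $n$ observations. Given $\td o\in\Omega$, the two halfspaces therefore disagree with probability at most $n/N_0+\kappa^3/2\le\kappa^3$. So the set $A'=\Omega\cap H_0'\cap\dots\cap H_n'\in\mathcal F$ satisfies
\[
\Pr[\one_A(\td o)\ne\one_{A'}(\td o)]\le(n+1)\kappa^3p.
\]
The event $\td o\in\Omega$ is a cone in the Gaussian vector $g=(w,z,\xi)$, which has dimension at most $6k$. Also $X^2\le\norm g^4+k^2$. By Fact~\ref{fact:gauss}(iii), $\E[\one_\Omega(\td o)X^2]\le49k^2p$. Both $A$ and $A'$ lie in $\Omega$, so Cauchy--Schwarz gives
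\[
|\E[\one_{A'}(\td o)X]|\ge\kappa p-7k\sqrt{(n+1)\kappa^3}\cdot p\ge\kappa p/2.
\]
By \eqref{eq:trace}, $\norm{\vM_{A'}}\ge\kappa\alpha/(2k)\ge3\zeta$. Thus $\norm{\widehat\vM_{A'}}\ge2\zeta$, and $A'$ passes the test in Step 4.

For soundness, suppose $v$ is returned for the pair $A,u$. The range of $\widehat\vM_A$ lies in $U^\perp$, so $v\in U^\perp$. Dividing the vector from Lemma~\ref{lem:stein} by $\norm{\widehat\vM_Au}\ge\zeta$ gives $b\in V$ with $\norm b\le\zeta^{-2}$ and $\norm{v-\Pi b}\le\zeta^2$. By Lemma~\ref{lem:potential}, the potential is multiplied by at most $2\zeta^4\le\zeta^3$.
\end{proof}

\subsection{Finding a Piece}\label{sec:piece}

Call piece $i$ \emph{found} if $\norm{u_i-a}\le\alpha^7$ for some $a\in\calL$. For $a\in U$, define
\[
\mathrm{fit}(a)=\Pr\big[\td o\in\Omega,\ |\td y-\ip{a,w}|\le\alpha^{10}\big].
\]

\begin{algo}[\textsc{FindPiece}]\leavevmode
\begin{enumerate}
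\item Repeat $\lceil\alpha^{-1}\ln(1/\kappa)\rceil$ times: draw $\ell$ samples $(w^{(j)},\td y^{(j)})$ from $\Omega$, and record as a candidate the almost surely unique $a\in U$ with $\ip{a,w^{(j)}}=\td y^{(j)}$ for all $j$.
\item Using $O(\alpha^{-4}\log(1/(\kappa\alpha)))$ fresh samples, estimate $\mathrm{fit}(a)$ for every candidate. Return a candidate whose estimate is at least $2\alpha^2$, if there is one.
\end{enumerate}
\end{algo}

\begin{lemma}\label{lem:piece}
Suppose $p\ge\alpha$. With probability at least $1-3\kappa$, the following hold.
\begin{enumerate}
\item \textbf{Completeness}: If $p_{\rm near}\ge p/2$, then \textsc{FindPiece} returns a vector.
\item \textbf{Soundness}: Any returned $a$ is within $\alpha^7$ of $u_i$ for some piece $i$ that is not yet found.
\end{enumerate}
\end{lemma}
\begin{proof}
Except with probability $2\kappa$, the rejection sampling finishes and, by Hoeffding's inequality, all estimates are accurate to within $\alpha^2$.

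For completeness, choose a near piece $i$ with $\Pr[x\in C_i,\ \td o\in\Omega]\ge p/(2M)$. On $C_i$, the residual $r=\td y-\ip{u_i,w}$ equals $\ip{u_i,z}+\zeta\xi$. This Gaussian has standard deviation at most $2\alpha^{12}$, so it exceeds $\alpha^{10}/n$ in absolute value with probability at most $2n\alpha^2\le p/(4M)$. Hence the event
\[
\mathcal E=\{x\in C_i,\ \td o\in\Omega,\ |r|\le\alpha^{10}/n\}
\]
has probability at least $p/(4M)$.

Consider $n=\ell+1$ independent samples conditioned on $\mathcal E$, and let $a$ interpolate the first $\ell$. The vectors $w^{(1)},\dots,w^{(n)}$ satisfy a nontrivial linear relation. The one with the largest coefficient in absolute value is a combination of the others with coefficients in $[-1,1]$. By symmetry, with probability at least $1/n$ we can write $w^{(n)}=\sum_{j\le\ell}t_jw^{(j)}$ with all $|t_j|\le1$, and then
\[
|\td y^{(n)}-\ip{a,w^{(n)}}|=\Big|r^{(n)}-\sum_{j\le\ell}t_jr^{(j)}\Big|\le\alpha^{10}.
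\]
So with probability at least $1/(2n)$ over the first $\ell$ samples, this inequality holds with probability at least $1/(2n)$ over the last one. In that case $\mathrm{fit}(a)\ge\Pr[\mathcal E]/(2n)\ge3\alpha^2$. A sample from $\Omega$ satisfies $\mathcal E$ with probability at least $1/(4M)$. Each repetition therefore produces such a candidate with probability at least $(4M)^{-\ell}/(2n)\ge\alpha$, and all repetitions fail with probability at most $\kappa$.

For soundness, a returned $a$ has $\mathrm{fit}(a)\ge\alpha^2$. Since $\ip{a,w}=\ip{a,x}$, some piece $i$ satisfies
\begin{equation}\label{eq:sound}
\Pr\big[x\in C_i,\ \td o\in\Omega,\ |\ip{u_i-a,x}+\zeta\xi|\le\alpha^{10}\big]\ge\alpha^2/M\ge\alpha^3.
\end{equation}
Fact~\ref{fact:gauss}(i) now gives $\norm{u_i-a}\le\alpha^7$. Suppose piece $i$ had already been found, with $\norm{u_i-a'}\le\alpha^7$ for some $a'\in\calL$. Then by Fact~\ref{fact:gauss}(ii),
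\[
\Pr[x\in C_i,\ \td o\in\Omega]\le\Pr\big[|\ip{u_i-a',x}+\zeta\xi|>\alpha^3|x_1|\big]\le2\alpha^4,
\]
which contradicts \eqref{eq:sound}.
\end{proof}

\subsection{Putting Everything Together}\label{sec:together}

\begin{algo}[\textsc{PeelingPCA}]\leavevmode
\begin{enumerate}
\item Start with $U=\Span(e_1)$ and $\calL=\emptyset$.
\item Repeat the following round, with fresh samples each time.
\begin{enumerate}
\item Estimate $p$ to within $\alpha$, with failure probability $\kappa$. If the estimate is at most $2\alpha$, go to Step 3.
\item Run \textsc{FindPiece}. If it returns $a$, add $a$ to $\calL$.
\item Otherwise run \textsc{FindDirection}, and replace $U$ by $U+\Span(v)$ for the returned $v$.
\end{enumerate}
\item Return the function $h$ in \eqref{eq:h}, built from fresh samples with unperturbed labels.
\end{enumerate}
If rejection sampling gives up, if neither subroutine returns a vector, or if $(U,\calL)$ violates the bounds in the definition of a state, stop and return $h=0$.
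\end{algo}

\begin{proof}[Proof of Theorems~\ref{thm:piecewise} and~\ref{thm:nets}]
Each completed round enlarges $U$ or $\calL$, so at most $M+3k+1$ rounds are started. Except with probability $8\kappa(M+3k+1)\le0.01$, all estimates of $p$ are accurate and all subroutine calls finish and satisfy Lemmas~\ref{lem:direction} and~\ref{lem:piece}. Those lemmas apply because an accurate estimate above $2\alpha$ implies $p\ge\alpha$. We work on this event.

One of $p_{\rm near}$ and $p_{\rm far}$ is at least $p/2$, so by completeness every round that passes Step 2(a) produces a vector. Each vector added to $\calL$ has norm at most $1+\alpha^7$ and increases the number of found pieces, so $|\calL|\le M$ throughout. After $r$ directions have been added, soundness and \eqref{eq:potential} give $\zeta^{8k}\le2^k\zeta^{3r}\le\zeta^{3r-k}$. Hence $r\le3k$ and $\dim U\le3k+1$. The algorithm therefore reaches Step 3, and at that time $p\le3\alpha$.

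Suppose $u_i$ is farther than $\alpha$ from every $a\in\calL$. By Fact~\ref{fact:gauss}(ii),
\[
\Pr[x\in C_i,\ \td o\notin\Omega]\le\sum_{a\in\calL}\Pr\big[|\ip{u_i-a,x}+\zeta\xi|\le\alpha^3|x_1|\big]\le M\alpha^2.
\]
So the uncovered pieces have total mass at most $3\alpha+M^2\alpha^2\le4\alpha$. Theorem~\ref{thm:assemble} and \eqref{eq:params} give $\E\norm{h-F}^2\le\eps^2/100$, where the expectation is over the samples in Step 3. By Markov's inequality, one run achieves $\norm{h-F}^2\le\eps^2/4$ with overall probability at least $0.9$.

To boost the confidence, make $O(\log(2/\delta))$ independent runs. Every returned $h$ is $2$-Lipschitz, vanishes at the origin and depends on at most $3k+1$ directions, so $\E(h(x)-F(x))^4=O(k^2)$. The median of means on $O(k^2\eps^{-4}\log(2/\delta))$ fresh samples thus estimates all the squared errors to within $\eps^2/4$, with probability $1-\delta/2$. With probability $1-\delta$, the hypothesis with the smallest estimate has $\norm{h-F}\le\eps$.

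It remains to count resources. One run draws $N=d\cdot(\kappa\alpha)^{-O(1)}$ samples. A product with $\widehat\vM_A$ can be computed from the samples in time $O(Nd\cdot\poly(k,M))$, and a run performs $\kappa^{-O(k^2)}\log(2d)$ such products. All other steps fit within the same bound. By \eqref{eq:params}, one run therefore uses
\[
d\cdot(2^JM)^{O(k^4)}\eps^{-O(1)}\ \text{ samples}\qquad\text{and}\qquad\td O(d^2)\cdot(2^JM)^{O(k^6)}\eps^{-O(1)}\ \text{ time}.
\]
Taking $J=21M$ proves Theorem~\ref{thm:piecewise}, and with Lemma~\ref{lem:netkicker} the first part of Theorem~\ref{thm:nets}. For the second part, $k\le S$ and $P\le2^S=M$, so the second choice in \eqref{eq:J} gives $J=O(PS^3\log(1/\eps))$. Substituting this yields the stated bounds.
\end{proof}

\appendix
\section{Deferred Proofs}

\subsection{Proof of Lemma~\ref{lem:simplex}}\label{app:simplex}

Let $\eta=1/(4\Gamma)$, and note that $\Gamma\ge1$. Discard any $f_r$ with zero integral. We first approximate a single $f_r$. After normalization and an affine change of variables, it becomes a log-concave density $g$ with mean zero and identity covariance. By Markov's inequality, $g$ has mass at most $\eta/2$ outside the cube $[-\rho,\rho]^n$, where $\rho=\sqrt{2n/\eta}$.

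Divide each side of the cube into $G$ equal intervals. For functions on the cube, let $E_j$ be the operator that averages over these intervals in coordinate $j$. On every line $g$ is unimodal, so its variation there is at most $2\sup g$. It follows that, on the cube,
\[
\norm{g-E_jg}_1\le\frac{2\rho}G\cdot2\sup g\cdot(2\rho)^{n-1}.
\]
The $E_j$ are contractions in $L_1$, so $\norm{g-E_1\cdots E_ng}_1$ is at most $n$ times this bound. By Fact~\ref{fact:lc}, that is at most $\eta/2$ for some $G=(2n\Gamma)^{O(n)}$. Undoing the change of variables gives a function $\bar f_r$ with bounded support and $\norm{f_r-\bar f_r}_1\le\eta\norm{f_r}_1$, which is constant on each open cell of an arrangement of $n(G+1)$ hyperplanes.

Now overlay all these arrangements together with the hyperplanes defining $Q$. The result has $H\le Rn(G+1)+R$ hyperplanes. The function $\bar f=\sum_r\pm\bar f_r$ is constant on each cell, vanishes on the unbounded cells, and satisfies $\norm{f-\bar f}_1\le\norm f_1/4$. Triangulate each bounded cell using only its own vertices. The arrangement has at most $H^n$ vertices, so this produces at most $H^{n(n+1)}=(2nR\Gamma)^{O(n^3)}$ disjoint open simplices $A$. They satisfy
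\[
\sum_A\Big|\int_Af\Big|\ge\sum_A\Big|\int_A\bar f\Big|-\frac{\norm f_1}4=\norm{\bar f}_1-\frac{\norm f_1}4\ge\frac{\norm f_1}2.
\]
One of them therefore has $|\int_Af|\ge(2nR\Gamma)^{-O(n^3)}\norm f_1$. Every cell is contained in $Q$ or disjoint from it, and $f$ vanishes outside $Q$, so this simplex lies in $Q$. \qed

\end{document}
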